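# Second-Order Capacity Bounds for the Poisson-Repeat and Deletion Channels in the High-Deletion Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the binary Poisson-repeat channel (PRC) as its parameter $\lambda\to0$, and the binary deletion channel (BDC) as its deletion probability $d\to1$. Their capacities are known to be asymptotic to $c\lambda$ and $c(1-d)$ for one unknown constant $c$. We prove that the PRC capacity is $c\lambda-O(\lambda^3\ln(1/\lambda))$, so it has no quadratic term. The BDC capacity is $c(1-d)+\kappa(1-d)^2+o((1-d)^2)$ for a finite constant $\kappa\ge c/2$. We then determine the gap of the genie-aided bounds with block length $L$, in the regime where $L\lambda\to\infty$ and $L\lambda^3\ln(1/\lambda)$ stays bounded as $\lambda\to0$. The upper bound exceeds the PRC capacity by $(\frac12+o(1))\ln(L\lambda)/L$ nats. The companion lower bound is within $O(\ln\ln(L\lambda)/L)$ of it.

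## I. Introduction

The Poisson-repeat channel (PRC) replaces every input bit by an independent Poisson number of copies, with mean $\lambda$. Mitzenmacher and Drinea [1] related its capacity $C_\lambda$ to that of the binary deletion channel (BDC) through the inequality $C_{\rm BDC}(d)\ge(1-d)C_\lambda/\lambda$. Neither capacity is known.

The two channels agree to first order when most bits are deleted. Dalai [2] proved that $C_{\rm BDC}(d)/(1-d)$ converges as $d\to1$, and Aghajan and Duman [3] recently proved that
$$
c:=\lim_{d\to1}\frac{C_{\rm BDC}(d)}{1-d}=\lim_{\lambda\to0}\frac{C_\lambda}{\lambda}. \tag{1}
$$
The constant lies between $0.1221$ bits [4] and $0.25$ bits [5]; see [6] for further computer-assisted bounds. An expansion of the BDC capacity is available as $d\to0$ [7]. As far as we know, no second term has been established as $d\to1$ or as $\lambda\to0$.

Kazemi and Duman [8], following [9], bounded $C_\lambda$ by telling the receiver the output length $V$ of each block of $L$ input bits. If $f_\lambda(L)$ is the capacity of one block, then
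$$
\frac{f_\lambda(L)-H(V)}{L}\le C_\lambda\le\frac{f_\lambda(L)}{L}. \tag{2}
$$
Their upper bound improved on [10] except at small $\lambda$. Their lower bound was trivial at every length they could compute, and they asked whether the discarded mutual information between the output and the side information could strengthen it. Similar block computations underlie the BDC bounds of [4], [9], [11].

The interval in (2) has width about $\ln(L\lambda)/(2L)$. For general synchronization channels the order $(\ln L)/L$ cannot be improved [12], [13, Sec. 2]. We know of no result that locates the PRC or BDC capacity asymptotically within this interval.

In this paper, we obtain the second-order terms in (1). The term vanishes for the PRC and is strictly positive for the BDC. We also show that $C_\lambda$ is asymptotically at the *lower* end of (2) when $\lambda\to0$, $L\lambda\to\infty$ and $L\lambda^3\ln(1/\lambda)$ is bounded. We do not evaluate the constants in the expansions, and the last result does not cover fixed $\lambda$ with $L\to\infty$.

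Section II introduces a continuous-time auxiliary channel and states the results. Sections III and IV treat the PRC and the BDC, and Section V treats the genie-aided bounds. Section VI gives consequences for numerical work, and Section VII concludes.

## II. Poisson-Repeat Channel and Its Continuous-Time Limit

Information is measured in nats, $\|\cdot\|$ is the $\ell^1$ norm, and $|y|$ is the length of a word $y$. All implied constants are absolute.

### A. The Auxiliary Channel

A *signal* of duration $t$ is a function $x:[0,t)\to\{0,1\}$ with finitely many jumps. The auxiliary channel samples $x$ at the points of a unit-rate Poisson process. It outputs the sampled values in order, without their times. Let $W_x$ be the output law, and let $U(t)$ be the supremum of $I(X;Y)$ over finitely supported inputs.

The output length is independent of the input, so $U(t)\le t\ln2$. By the redundancy–capacity theorem [14], there is a law $Q_t^*$ with $D(W_x\|Q_t^*)\le U(t)$ for every $x$. In particular, $I(X;Y)\le U(t)$ for every random signal.

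Revealing a sample count shows that $U$ is subadditive. Concatenating independent inputs gives $U(kt)\ge kU(t)-kH(\mathrm{Poi}(t))$. From now on we define $c=\lim U(t)/t$; Theorem 1 shows that this agrees with (1). Then
$$
ct\le U(t)\le ct+H(\mathrm{Poi}(t)). \tag{3}
$$
An integer-valued variable of variance at most $t$ has entropy at most $\frac12\ln(2\pi e(t+\frac1{12}))$.

Divide time into *cells* of length $\lambda$. A *lattice signal* is a signal that is constant on each cell. The PRC is the auxiliary channel restricted to lattice signals. Hence $f_\lambda(L)\le U(L\lambda)$. Since $C_\lambda=\lim f_\lambda(L)/L$ by [15], we have $C_\lambda\le c\lambda$, and $c>0$ by [1].

If each cell containing a sampling point emits just one letter, we obtain the BDC with $d=e^{-\lambda}$. We write $C^{\rm del}_\lambda$ for its capacity and $f^{\rm del}_\lambda(L)$ for its block capacity. These also satisfy (2), with $V$ binomial [9]. The PRC is a degraded version of this BDC, so $f^{\rm del}_\lambda(L)\ge f_\lambda(L)$.

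### B. Main Results

**Theorem 1.** For $0<\lambda\le1/2$,
$$
0\le c\lambda-C_\lambda=O\big(\lambda^3\ln(1/\lambda)\big).
$$

**Theorem 2.** There is a finite constant $\kappa\ge c/2$ such that, as $d\to1$,
$$
C_{\rm BDC}(d)=c(1-d)+\kappa(1-d)^2+o\big((1-d)^2\big).
$$

**Theorem 3.** For $t\ge3$,
$$
U(t)=ct+\tfrac12\ln t+O(\ln\ln t). \tag{4}
$$
If $0<\lambda\le1/2$ and $t=L\lambda\ge3$, then
$$
f_\lambda(L)-LC_\lambda=\tfrac12\ln t+O\big(\ln\ln t+t\lambda^2\ln(1/\lambda)\big), \tag{5}
$$
$$
f^{\rm del}_\lambda(L)-LC^{\rm del}_\lambda=\tfrac12\ln t+O(\ln\ln t+t\lambda). \tag{6}
$$

In Sections III and IV we may assume that $\lambda$ is small. We split $[0,t)$, where $t=L\lambda$, into *pieces* of $\lceil1/\lambda\rceil$ cells, the last possibly shorter. There are at most $t+1$ pieces, each of duration at most $2$.

## III. Bounds on the PRC Capacity for Small $\lambda$

We imitate an arbitrary signal by a random lattice signal. The first lemma converts the error of such an imitation into a loss of information.

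### A. The Cost of Rare Discrepancies

**Lemma 1.** Let $(Y_j,Y'_j)$, $1\le j\le n$, be random pairs of words with $P(Y_j\ne Y_j')\le\epsilon\le1/2$ and $Ee^{|Y_j|}+Ee^{|Y_j'|}=O(1)$. The concatenations $Y$ and $Y'$ satisfy
$$
H(Y'|Y)+H(Y|Y')=O\big(n\epsilon\ln(1/\epsilon)\big).
$$

*Proof.* We describe $Y'$ by a script that reads $Y$ from left to right. If $Y_j=Y_j'$, write $|Y_j|$ instructions "copy". Otherwise write one instruction "replace $Y_j$ by $Y_j'$". A final "copy" reads an end mark appended to $Y$. Given $Y$, the possible scripts are prefix-free.

Give "copy" the weight $1-\epsilon$, and give "replace $u$ by $v$" the weight $\epsilon\,4^{-1-|u|-|v|}$. These weights sum to one, so
$$
H(Y'|Y)\le 2\epsilon(E|Y|+1)+\sum_jE\Big[\mathbf 1_{Y_j\ne Y'_j}\Big(\ln\frac4\epsilon+(|Y_j|+|Y_j'|)\ln4\Big)\Big].
$$
Now $E[\mathbf 1_{Y_j\ne Y'_j}|Y_j|]\le\epsilon\ln(1/\epsilon)+\epsilon Ee^{|Y_j|}$, and likewise for $Y_j'$. The bound on $H(Y|Y')$ is symmetric. ∎

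### B. Rounding with a Quadratic Error

Deterministic rounding of a signal changes its output law by $O(\lambda)$. A suitable random rounding does much better.

**Lemma 2.** Let $\tau\le2$ be a multiple of $\lambda$. For every signal $x$ of duration $\tau$, there is a random lattice signal $X'$ with
$$
\|EW_{X'}-W_x\|=O(\lambda^2).
$$

The proof treats $W_x$ as a series of iterated integrals [16] and borrows two tools from optimal control: Pontryagin's switching function and sum-up rounding [17]. Second-order discretization of control systems is studied in [18].

*Proof.* Summable functions on binary words form a Banach algebra under concatenation. Its unit $1$ is the empty word. Let $e_0,e_1$ be the two letters and put $\Delta=e_1-e_0$.

For measurable $u:[0,\tau]\to[0,1]$, let $G_u(s)=e_0-1+u(s)\Delta$. Let $S_u(r,s)$ be the output law on $[r,s)$ when a sample at time $w$ equals $1$ with probability $u(w)$. Then
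$$
\partial_sS_u=S_uG_u(s),\qquad \partial_rS_u=-G_u(r)S_u,
$$
with $\|S_u\|=1$ and $\|G_u\|=\|\Delta\|=2$. Put $W_u=S_u(0,\tau)$.

*Step 1: comparison of two inputs.* Given $u$ and $v$, let $z(s)=\int_0^s(v-u)$ and $\zeta=\max|z|$. Differentiating $S_v(0,r)S_u(r,s)$ in $r$ and then integrating by parts gives
$$
\begin{aligned}
S_v(0,s)-S_u(0,s)&=\int_0^sz'(r)S_v(0,r)\Delta S_u(r,s)\,dr\\
&=z(s)S_v(0,s)\Delta-R(s),
\end{aligned} \tag{7}
$$
where
$$
R(s)=\int_0^sz(r)S_v(0,r)\big(G_v(r)\Delta-\Delta G_u(r)\big)S_u(r,s)\,dr .
$$
Thus, for any duration $\tau$,
$$
\|W_v-W_u\|\le(2+8\tau)\zeta. \tag{8}
$$

For $\tau\le2$, both $\|R\|$ and $\|R'\|$ are $O(\zeta)$. Substituting the second line of (7) into the first, we get
$$
\begin{aligned}
W_v-W_u-\int_0^\tau z'S_u(0,s)\Delta S_u(s,\tau)\,ds
={}&\int_0^\tau\Big(\frac{z^2}2\Big)'S_v(0,s)\Delta^2S_u(s,\tau)\,ds\\
&-\int_0^\tau z'R(s)\Delta S_u(s,\tau)\,ds .
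\end{aligned} \tag{9}
$$
One more integration by parts shows that each term on the right has norm $O(\zeta^2)$.

*Step 2: reduction to an extremal input.* By the separation theorem, it suffices to prove the following. For every function $\varphi$ on words with $|\varphi|\le1$, some lattice signal $v$ satisfies
$$
\langle\varphi,W_v\rangle\ge\langle\varphi,W_x\rangle-O(\lambda^2).
$$

Let $u$ maximize $\langle\varphi,W_u\rangle$ over measurable $[0,1]$-valued functions. A maximizer exists by (8), since the primitives of these functions form a compact set in the uniform norm. Put
$$
\sigma(s)=\langle\varphi,S_u(0,s)\Delta S_u(s,\tau)\rangle .
$$
By (9),
$$
\langle\varphi,W_v-W_u\rangle=\int_0^\tau(v-u)\sigma\,ds+O(\zeta^2). \tag{10}
$$
Take $v=u+\epsilon(\mathbf 1_{\sigma>0}-u)$ and let $\epsilon\downarrow0$. This shows that $u=\mathbf 1_{\sigma>0}$ almost everywhere on $\{\sigma\ne0\}$.

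The commutator $G_u\Delta-\Delta G_u=e_0e_1-e_1e_0$ does not depend on $u$. Therefore
$$
\sigma'(s)=\langle\varphi,S_u(0,s)(e_0e_1-e_1e_0)S_u(s,\tau)\rangle
$$
is bounded by $2$ and is $8$-Lipschitz.

*Step 3: rounding.* Define a lattice signal $v$ by
$$
\int_0^{k\lambda}v=\lambda\Big\lfloor\lambda^{-1}\int_0^{k\lambda}u\Big\rfloor\quad\text{for all }k. \tag{11}
$$
Then $\zeta\le\lambda$. Also, $v=u$ almost everywhere on each cell whose closure contains no zero of $\sigma$.

List the other cells in order as $I_1,\dots,I_k$, and choose a zero $s_j$ in the closure of $I_j$. For $j\le k-2$, Rolle's theorem gives a zero of $\sigma'$ in $(s_j,s_{j+2})$. Hence
$$
\max_{I_j}|\sigma|\le8\lambda(s_{j+2}-s_j+\lambda).
$$
On the last two cells $|\sigma|\le2\lambda$. Since $k\lambda\le2$, these maxima sum to $O(\lambda)$. The integral in (10) is therefore $O(\lambda^2)$, as required. ∎

### C. Proof of Theorem 1

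Take any finitely supported input of duration $t=L\lambda$, and round its pieces independently by Lemma 2. Given the input, couple the original and the new output of each piece so that they differ with probability $O(\lambda^2)$. Lemma 1 and data processing give
$$
0\le U(t)-f_\lambda(L)=O\big((t+1)\lambda^2\ln(1/\lambda)\big). \tag{12}
$$
Divide by $L$ and let $L\to\infty$. ∎

## IV. The Second-Order Term of the BDC Capacity

As in [3], we pass from the BDC to the PRC by adding repetitions at the output. We show that their effect on information is linear in $\lambda$, up to a smaller error, uniformly over inputs.

### A. Duplicating One Letter

Let $y^{(i)}$ be the word $y$ with its $i$-th letter doubled. For a law $\nu$ on words, define on the pairs $(y,i)$ with $1\le i\le|y|$
$$
a(y,i)=\nu(y),\qquad b(y,i)=\nu(y^{(i)}),\qquad J(\nu)=\sum a\ln\frac ab .
$$
A word $y'$ arises from at most $|y'|$ pairs, so $\sum b\le\sum a=E_\nu|Y|$.

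**Lemma 3.** If $\nu$ is a mixture of laws $W_x$ of duration $t$, then
$$
\sum a\,(a/b)^{2/3}=O(t+1).
$$
Consequently, $0\le J(\nu)=O(t+1)$.

*Proof.* The function $a^{5/3}b^{-2/3}$ is jointly convex, so we may take $\nu=W_x$. For $|y|=m$,
$$
W_x(y)=e^{-t}\,\mathrm{Vol}\{t_1<\dots<t_m:\ x(t_j)=y_j\text{ for all }j\}.
$$
Let $w_i$ be the time in $(t_i,t_{i+1})$ during which $x$ equals $x(t_i)$, where $t_{m+1}=t$. Integrating out the extra sample gives $b/a=E[w_i\mid Y=y]$. By Jensen's inequality, the sum is at most
$$
E\sum_iw_i^{-2/3}=\int_0^\infty e^{-r}\int_0^tw(s,r)^{-2/3}\,ds\,dr .
$$
Here $w(s,r)$ is the time in $(s,\min(s+r,t))$ during which $x$ equals $x(s)$.

Cut $[0,t)$ into at most $t/r+1$ intervals of length at most $r$. In each one, $w(s,r)$ is at least the time that the letter $x(s)$ still occupies in that interval. Each interval and letter thus contribute at most $\int_0^rw^{-2/3}dw=3r^{1/3}$. Integrating $6r^{1/3}(t/r+1)e^{-r}$ proves the first claim.

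The second follows from $a-b\le a\ln(a/b)\le\frac32a(a/b)^{2/3}$. ∎

### B. Expansion of the Output Entropy

Let $\mathcal D_s$ replace each letter independently by $k\ge1$ copies with probability $e^{-s}(1-e^{-s})^{k-1}$. This is the Markov semigroup in which every letter doubles at rate one. Its generator is
$$
(\mu\mathcal L)(y')=\sum_{(y,i):\,y^{(i)}=y'}\mu(y)-|y'|\mu(y').
$$
Put $\theta=\lambda/2$. The number of copies under $\mathcal D_\theta$ is within $O(\lambda^2)$, in $\ell^1$, of a $\mathrm{Poi}(\lambda)$ variable conditioned to be positive.

Let $x^j$ be the restriction of a signal $x$ to piece $j$. Round $x^j$ by Lemma 2, leaving it unchanged if it is already a lattice signal. Send the result through the BDC, and call the output law $\mu^j$. Then
$$
\|\mu^j\mathcal D_\theta-W_{x^j}\|=O(\lambda^2). \tag{13}
$$
Let $\mu_x$ be the law of the concatenation of independent words with laws $\mu^j$.

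**Lemma 4.** Suppose that $t=L\lambda$ and $1/4\le t\lambda^{5/4}\le2$. For a finitely supported random signal $X$ of duration $t$, let $\mu=E\mu_X$ and $\nu=EW_X$. Then
$$
H(\mu)=H(\nu)-\theta J(\nu)+O(t\lambda^{1.01}).
$$

*Proof. Step 1: the laws $\mu_s=\mu\mathcal D_s$, $0\le s\le\theta$, are close to $\nu$.* First fix $x$ and one piece, and write $p_s=\mu^j\mathcal D_s$ and $q=W_{x^j}$. By (13), $\|p_s-q\|=O(\lambda)$. The Cauchy–Schwarz inequality gives
$$
\|(p_s-q)\mathcal L\|\le2\sum_y|y|\,|p_s(y)-q(y)|=O(\lambda^{1/2}).
$$
Integrating $\partial_sp_s=p_s\mathcal L$ from $s$ to $\theta$, we find
$$
p_s-q=-(\theta-s)\,q\mathcal L+r,\qquad\|r\|=O(\lambda^{3/2}). \tag{14}
$$
With $a,b$ formed from $q$, Hölder's inequality and Lemma 3 give
$$
\sum\frac{|q\mathcal L|^{3/2}}{q^{1/2}}
\le\sum a\,(|y|+1)^{1/2}\Big(\frac ab\Big)^{1/2}+E_q|Y|^{3/2}=O(1).
$$

Pointwise, $(\sqrt{p_s}-\sqrt q)^2\le\omega(p_s-q)$, where $\omega(\delta)=\min(|\delta|,\delta^2/q)$. We have $\omega(\delta_1+\delta_2)\le4\omega(\delta_1)+4\omega(\delta_2)$ and $\omega(\delta)\le|\delta|^{3/2}q^{-1/2}$. So (14) implies
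$$
\sum(\sqrt{p_s}-\sqrt q)^2=O(\lambda^{3/2}).
$$
Squared Hellinger distance is subadditive over independent pieces and contracts under concatenation. Passing to $\ell^1$ and averaging over $X$ yields
$$
\|\mu_s-\nu\|=O\big((t\lambda^{3/2})^{1/2}\big)=O(\lambda^{1/8}). \tag{15}
$$

*Step 2: $J(\mu_s)$ is close to $J(\nu)$.* Now form $a,b$ from $\nu$ and $a',b'$ from $\mu_s$, and put $\epsilon=\lambda^{1/16}$. Both laws have $E|Y|^2=O(t^2)$. By (15) and Cauchy–Schwarz,
$$
\|a-a'\|+\|b-b'\|=O(t\epsilon).
$$
We also have $b'\ge(1-e^{-s})a'\ge sa'/2$. Indeed, adding one copy of the source letter that produced position $i$ maps the ways of producing $y$ injectively to ways of producing $y^{(i)}$. It multiplies their probabilities by $1-e^{-s}$.

Put $\eta=\epsilon^{1/2}$ and write
$$
a\ln\frac ab=a\ln\frac{a+\eta b}{b+\eta a}-a\ln\Big(1+\frac{\eta b}a\Big)+a\ln\Big(1+\frac{\eta a}b\Big).
$$
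The first term is $O(1/\eta)$-Lipschitz in $(a,b)$, so its sums for the two laws differ by $O(t\epsilon^{1/2})$. The second term sums to $O(t\eta)$ for either law. For $\nu$, the third sums to $O(t\eta^{2/3})$ by Lemma 3.

For $\mu_s$, put $M=\epsilon^{-1/4}$. Separating the cases $a'\le2Mb'$ and $a'>2Mb'$ gives
$$
a'\ln\Big(1+\frac{\eta a'}{b'}\Big)\le2\eta Ma'+2(a'-Mb')_+\ln\Big(1+\frac2s\Big).
$$
By Lemma 3,
$$
\sum(a'-Mb')_+\le\sum(a-Mb)_++O(Mt\epsilon)=O(tM^{-2/3}+Mt\epsilon).
$$
Altogether,
$$
|J(\mu_s)-J(\nu)|=O\big(t\lambda^{1/96}\ln(1/s)\big). \tag{16}
$$

*Step 3: integration.* The law $\mu$ has finite support. Hence $\mu_s$ is supported on polynomially many words of each length, with probabilities that decay geometrically in the length. So $H(\mu_s)$ is continuous at $0$ and can be differentiated termwise for $s>0$:
$$
\frac{d}{ds}H(\mu_s)=-\sum(\mu_s\mathcal L)\ln\mu_s=J(\mu_s).
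$$
Integrating and using (16) gives $H(\mu_\theta)-H(\mu)=\theta J(\nu)+O(t\lambda^{1.01})$. Finally, (13) and Lemma 1 give $|H(\mu_\theta)-H(\nu)|=O(t\lambda^2\ln(1/\lambda))$. ∎

### C. Proof of Theorem 2

Define
$$
\Phi_t(\theta)=\frac1t\sup_X\Big\{I(X;Y)+\theta\big(EJ(W_X)-J(EW_X)\big)\Big\},
$$
where $X$ ranges over finitely supported inputs of the auxiliary channel of duration $t$. This function is convex in $\theta$, and its definition does not involve the lattice. By Lemma 3 it is $O(1)$-Lipschitz, and by (3), $\Phi_t(0)=c+O(t^{-1}\ln t)$.

Apply Lemma 4 to $X$ and to each of its values. The expression in braces is then within $O(t\lambda^{1.01})$ of the mutual information of the channel $x\mapsto\mu_x$. That channel is a BDC preceded by a random encoder, and on lattice signals it is the BDC itself. Its capacity is therefore $f_\lambda^{\rm del}(L)$. Using (2), we obtain
$$
C^{\rm del}_\lambda=\lambda\Phi_t(\lambda/2)+O(\lambda^{2.01}). \tag{17}
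$$

If $1/3\le t\lambda^{5/4}\le1$, then (17) holds even when $t/\lambda$ is not an integer. Indeed, $C^{\rm del}_\lambda$ is nondecreasing in $\lambda$, and (17) applies at $t/\lceil t/\lambda\rceil$ and $t/\lfloor t/\lambda\rfloor$, which differ by $O(\lambda^2/t)$.

Put $\psi(\lambda)=(C^{\rm del}_\lambda-c\lambda)/\lambda^2$. Fix $t=\lambda^{-5/4}$. For every $\lambda'\in[\lambda/2,\lambda]$, (17) gives
$$
\psi(\lambda')=\frac{\Phi_t(\lambda'/2)-\Phi_t(0)}{\lambda'}+O(\lambda^{0.01}).
$$
By convexity, the quotient is nondecreasing in $\lambda'$. Hence $\psi(\lambda')\le\psi(\lambda)+O(\lambda^{0.01})$. The errors from successive halvings form a geometric series, so this inequality holds for all $\lambda'\le\lambda$.

It follows that $\limsup_{\lambda\to0}\psi\le\liminf_{\lambda\to0}\psi$ and that the upper limit is less than $+\infty$. Thus $\psi$ has a limit $\kappa_0<\infty$. Theorem 1 and $C^{\rm del}_\lambda\ge C_\lambda$ give $\kappa_0\ge0$. Since $\lambda=(1-d)+\frac12(1-d)^2+O((1-d)^3)$, the theorem holds with $\kappa=\kappa_0+c/2$. ∎

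## V. On the Gap of the Genie-Aided Bounds

By (3), we need only the lower bound in (4), for large $t$. We cut a nearly optimal long signal into blocks whose endpoints are shifted at random by almost $\sqrt t$. The shifts add about $\frac12\ln t$ nats per block. We then stretch every block to duration $t$ and show that little is lost.

### A. A Nearly Optimal Stationary Signal

Choose an input of duration $N$ with information at least $cN-1$. Concatenate independent copies along the real line and apply a uniform shift in $[0,N)$. This gives a stationary signal $X$.

Let $g_T(\rho)$ be the mutual information between $X$ and its output on $[0,T)$ at sampling rate $\rho$. Conditioning on the shift and revealing the block counts gives
$$
g_T(1)\ge(T/N-2)(cN-1)-(T/N+2)\,O(\ln N).
$$
By stationarity, $g_T(1)$ is subadditive in $T$, so $g_T(1)/T\ge\lim_kg_{kT}(1)/(kT)$. Taking $N$ large in terms of $t$, we obtain
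$$
g_T(1)\ge(c-1/t)\,T\qquad\text{for all }T>0. \tag{18}
$$
We fix this $X$ for the rest of the section.

### B. Changing the Sampling Rate

A good code can lose information abruptly when the sampling rate falls. The next lemma shows that (18) rules out such a kink.

**Lemma 5.** If $t/2\le T\le2t$ and $|\rho-1|\le2/(\sqrt t\ln^3t)$, then
$$
g_T(\rho)=g_T(1)+cT(\rho-1)+O(1).
$$

*Proof.* Let $j_r(m)$ be the mutual information on $[0,r)$ given that there are $m$ samples. It does not depend on $\rho$, it lies in $[0,m\ln2]$, and $g_r(\rho)=Ej_r(\mathrm{Poi}(\rho r))$. Put
$$
\beta_r(m)=2Ej_{r/2}\big(\mathrm{Bin}(m,\tfrac12)\big)-j_r(m).
$$
Revealing the count in the first half shows that $0\le\beta_r(m)\le m\ln2$. Its Poisson average is
$$
B_r(\rho):=E\beta_r(\mathrm{Poi}(\rho r))=2g_{r/2}(\rho)-g_r(\rho).
$$
For $2\le r\le2t$, (3) and (18) give $B_r(1)=O(\ln t)$.

Let $h=1/(\sqrt t\ln t)$ and $|\rho-1|\le h$. The Poisson probabilities $\pi_{\rho r}(m)$ satisfy
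$$
\partial_\rho^2\pi_{\rho r}(m)=\frac{(m-\rho r)^2-m}{\rho^2}\,\pi_{\rho r}(m),\qquad
\frac{\pi_{\rho r}(m)}{\pi_r(m)}\le e^{(\rho-1)(m-r)}.
$$
Fix a large absolute constant $A$. For $|m-r|\le A\sqrt r\ln t$, these formulas give $|\partial^2_\rho\pi_{\rho r}(m)|=O(r\ln^2t)\,\pi_r(m)$. The remaining $m$ have probability at most $t^{-10}$, and by Cauchy–Schwarz they contribute $O(1)$ to $B_r''$. Since $\beta_r\ge0$,
$$
|B_r''(\rho)|=O(r\ln^2t)\,B_r(1)+O(1)=O(r\ln^3t).
$$

Halve $T$ repeatedly until reaching $r_0\in[1,2)$. Then
$$
\frac{g_T}T=\frac{g_{r_0}}{r_0}-\sum_{r\in\{2r_0,4r_0,\dots,T\}}\frac{B_r}r .
$$
As $g''_{r_0}=O(1)$, we conclude that $|g_T''(\rho)|=O(t\ln^4t)$ for $|\rho-1|\le h$.

Put $\phi(\rho)=g_T(\rho)-c\rho T$. Rescaling time gives $g_T(\rho)\le U(\rho T)$, so $\phi(\rho)\le O(\ln t)$. By (18), $\phi(1)\ge-2$. Taylor's formula at $1+h$ and at $1-h$ now yields
$$
|\phi'(1)|=O(h^{-1}\ln t+ht\ln^4t)=O(\sqrt t\ln^3t).
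$$
A second use of Taylor's formula gives $\phi(\rho)-\phi(1)=O(1)$ in the stated range. ∎

### C. Locating a Window from Its Output

Set
$$
\ell_0=\lceil\ln^2t\rceil,\qquad\ell=\ell_0^3,\qquad n=\Big\lfloor\frac{\sqrt t}{\ell\ln^3t}\Big\rfloor,\qquad\delta=\frac{\ln\ell_0}{\ell_0}.
$$
For $0\le j<n$, let $A_j$ be the restriction of $X$ to $[j\ell,(j+1)\ell)$, and let $Y_j$ be its output at unit rate.

**Lemma 6.** If $\xi$ is uniform on $\{0,\dots,n-1\}$ and independent of everything else, then
$$
H(\xi\mid X,Y_\xi)=O(\ln\ln t).
$$

*Proof. Step 1: a reference law.* Let $Q_0$ be the equal mixture of $Q^*_{\ell_0}$ and the law of a uniformly random word of length $\mathrm{Poi}(\ell_0)$. For a signal $x$ of duration $\ell_0$, the variable $\ln(W_x(Y)/Q_0(Y))$ has mean at most $U(\ell_0)+\ln2$. It is at most $(|Y|+1)\ln2$, and it is below $-z$ with probability at most $e^{-z}$. Its variance is therefore $O(\ell_0^2)$.

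Let $Q$ be the law of the concatenation of $\ell_0^2$ independent words of law $Q_0$. For $x$ of duration $\ell$, put
$$
\iota(x,y)=\ln\frac{W_x(y)}{Q(y)},\qquad u=\ell_0^2\big(U(\ell_0)+\ln2\big).
$$
By (3), $c\ell\le u\le c\ell+O(\delta\ell)$.

Before concatenation, the log-likelihood ratio is a sum of $\ell_0^2$ independent terms, with mean at most $u$ and variance $O(\ell_0^4)$. Apply data processing to relative entropy, and to the $f$-divergence of the convex function $w(\ln w-u)_+$. For every $x$ this gives
$$
E\iota(x,Y)\le u,\qquad E(\iota(x,Y)-u)_+=O(\ell_0^2).
$$
On the other hand, $E\iota(A_j,Y_j)\ge g_\ell(1)\ge c\ell-1$. Hence $E(u-\iota(A_j,Y_j))_+=O(\delta\ell)$, and Markov's inequality gives
$$
P\big(\iota(A_j,Y_j)<c\ell/2\big)=O(\delta). \tag{19}
$$
With $\mathbf Y=(Y_0,\dots,Y_{n-1})$, we also have
$$
D(P_{\mathbf Y}\|Q^{\otimes n})=\sum_jE\iota(A_j,Y_j)-I(X;\mathbf Y)\le nu-g_{n\ell}(1)=O(n\delta\ell). \tag{20}
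$$

*Step 2: a small family of decoding sets.* Use (8) and (11) with cells of length $\ell^{-2}$. Every signal $x$ of duration $\ell$ has a rounding $\hat x$, one of $2^{\ell^3}$ possibilities, with $\|W_x-W_{\hat x}\|\le10/\ell$.

To each $\hat x$ attach a set of words that maximizes $W_{\hat x}(\mathcal S)$, to within $1/\ell$, subject to $Q(\mathcal S)\le e^{-c\ell/2}$. Let $\mathcal S_j$ be the set attached to $\hat A_j$. The set $\{y:\iota(x,y)\ge c\ell/2\}$ satisfies the same constraint, so (19) gives
$$
P(Y_j\notin\mathcal S_j)=O(\delta). \tag{21}
$$

*Step 3: the lists are short.* Put $k=\lceil n/\ell^3\rceil$. Let $N^*(\mathbf Y)$ be the largest number of indices $j$ for which $Y_j$ is covered by a union of $k$ sets of the family. Summing over all choices of $k$ sets, for large $t$,
$$
E_{Q^{\otimes n}}e^{c\ell N^*/4}\le2^{k\ell^3}\big(1+ke^{-c\ell/4}\big)^n\le8^n .
$$
The inequality $E_PF\le D(P\|P')+\ln E_{P'}e^F$ and (20) then give $EN^*=O(n\delta)$.

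Let $\Lambda(y)=\{i:y\in\mathcal S_i\}$. Draw $k$ indices independently and uniformly. If $|\Lambda(Y_j)|\ge\ell^3$, their sets cover $Y_j$ with probability at least $1-1/e$. At most $N^*$ words are ever covered, so
$$
P\big(|\Lambda(Y_\xi)|\ge\ell^3\big)\le\frac{EN^*}{(1-1/e)\,n}=O(\delta).
$$
The list $\Lambda(Y_\xi)$ is a function of $(X,Y_\xi)$. By (21), it contains $\xi$ except with probability $O(\delta)$. Fano's inequality for lists gives
$$
H(\xi\mid X,Y_\xi)\le\ln2+3\ln\ell+O(\delta\ln n)=O(\ln\ln t).\qquad∎
$$

### D. Proof of Theorem 3

Let $\xi_0,\xi_1,\dots$ be independent and uniform on $\{0,\dots,n-1\}$, and cut time at $\tau_i=it+\ell\xi_i$. Let $X_i$ be the signal on $[\tau_i,\tau_{i+1})$, shifted to the origin. Let $T_i$ be its duration and $Z_i$ its output. Then $ET_i=t$ and $|T_i-t|\le\sqrt t/\ln^3t$.

The pairs $(X_i,Z_i)$ are identically distributed. Given $X$ and the cuts, the $Z_i$ are independent with laws $W_{X_i}$. Write $\mathbf Z=(Z_0,\dots,Z_{k-1})$. Since the $\xi_i$ are independent given $X$,
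$$
kI(X_0;Z_0)\ge I(X,\xi_0,\dots,\xi_k;\mathbf Z)\ge I(X;\mathbf Z)+\sum_{i<k}I(\xi_i;Z_i\mid X). \tag{22}
$$

The output on $[t,kt)$ is determined by $\mathbf Z$ and two sample counts whose entropies do not depend on $k$. By (18),
$$
\liminf_{k\to\infty}\frac1kI(X;\mathbf Z)\ge ct-1.
$$
The output on $[\tau_i,\tau_i+\ell)$ is determined by $Z_i$ and one $\mathrm{Poi}(\ell)$ count. By stationarity and Lemma 6,
$$
I(\xi_i;Z_i\mid X)\ge\ln n-H(\mathrm{Poi}(\ell))-O(\ln\ln t)=\tfrac12\ln t-O(\ln\ln t).
$$
Letting $k\to\infty$ in (22), we obtain
$$
I(T_0;Z_0)+Eg_{T_0}(1)=I(X_0;Z_0)\ge ct+\tfrac12\ln t-O(\ln\ln t). \tag{23}
$$

Now stretch $X_0$ linearly to duration $t$, and let $Z'$ be its output. Equivalently, sample $X_0$ at rate $t/T_0$. Then
$$
U(t)\ge I(X_0;Z')=I(T_0;Z')+Eg_{T_0}(t/T_0). \tag{24}
$$
Lemma 5 and $ET_0=t$ give $Eg_{T_0}(t/T_0)=Eg_{T_0}(1)+O(1)$.

Given $X_0$ and the sample count, $Z_0$ and $Z'$ have the same law. By Pinsker's inequality, $\|\mathrm{Poi}(T_0)-\mathrm{Poi}(t)\|=O(\ln^{-3}t)$. So the two outputs can be coupled to differ with probability $O(\ln^{-3}t)$. The variable $T_0$ takes fewer than $2n$ values. Conditioning on whether the outputs agree gives
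$$
H(T_0|Z')\le H(T_0|Z_0)+\ln2+P(Z'\ne Z_0)\ln(2n).
$$
Thus $I(T_0;Z')\ge I(T_0;Z_0)-O(1)$, and (23) and (24) prove (4).

The upper estimates in (5) and (6) follow from (2). The lower estimate in (5) follows from (4), (12) and $LC_\lambda\le ct$. For (6), use in addition $f^{\rm del}_\lambda(L)\ge f_\lambda(L)$ and the bound $LC^{\rm del}_\lambda\le ct+O(t\lambda)$, which follows from Theorem 2. ∎

## VI. Consequences for Numerical Bounds

Suppose that $\lambda\to0$, $t=L\lambda\to\infty$ and $t\lambda^2\ln(1/\lambda)=O(1)$. By (5), the upper bound in (2) is too large by $(\frac12+o(1))(\ln t)/L$. The lower bound is too small by only $O((\ln\ln t)/L)$. The bound that was numerically trivial in [8] is therefore asymptotically the more accurate one.

This also settles, in the same regime, how much the improvement proposed in [8] can gain. Send $k$ independent copies of an optimal block input, and let $V^k$ be their output lengths. Then
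$$
I(X;Y)=kf_\lambda(L)-kH(V)+I(Y;V^k)+H(V^k\mid X,Y).
$$
Hence
$$
\limsup_{k\to\infty}\frac1kI(Y;V^k)\le LC_\lambda-f_\lambda(L)+H(V)=O(\ln\ln t).
$$
The discarded term can close only a vanishing fraction of the interval (2). The rest of the gap is slack in the upper bound.

Finally, the PRC is the better discretization for estimating $c$. By Theorem 1, $C_\lambda/\lambda$ differs from $c$ by $O(\lambda^2\ln(1/\lambda))$. By Theorem 2, $C_{\rm BDC}(d)/(1-d)$ differs from $c$ by $(\kappa+o(1))(1-d)$. We have not optimized the implied constants and claim no new numerical bound on $c$.

## VII. Conclusion

The PRC and the BDC share their first-order capacity in the high-deletion limit and separate at second order. For small $\lambda$ and block lengths up to order $\lambda^{-3}/\ln(1/\lambda)$, revealing the block boundaries raises capacity by their full entropy, up to $O(\ln\ln(L\lambda))$ per block.

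We do not know whether the cubic order in Theorem 1 is attained. We also do not know whether the $\frac12\ln L$ law holds for fixed $\lambda$, because the stretch in (24) does not preserve the lattice.
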